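\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\title{Optimal complexity exponents under relative gradient errors\\
for nonconvex problems with Lipschitz Hessians,\\ with and without bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\inbox}[1]{\par\bigskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\bigskip}
\newcommand{\llem}[2]{\inbox{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calS}{{\cal S}}
\newcommand{\hg}{\widehat g}
\newcommand{\half}{{\textstyle\frac12}}
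\newcommand{\quarter}{{\textstyle\frac14}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\al}[1]{{\footnotesize\sf #1}}

\begin{document}
\maketitle

\begin{abstract}
A class of objective-function-free algorithms is analyzed for nonconvex
problems with Lipschitz gradient and Hessian, when gradients carry adversarial
relative errors of level $\tau<1$. If the error is relative in each component,
we find an $\epsilon$-approximate first-order critical point of a
bound-constrained problem, in the sense of Gratton, Jerad and Toint, with
$\epsilon^{-7/4-o(1)}$ gradient evaluations. This holds for every fixed
$\tau<1$ and independently of the dimension, and the exponent is optimal even
for exact gradients. If the error is only relative in the Euclidean norm, we
show that the optimal dimension-independent exponent for deterministic methods
on unconstrained problems is $\frac32+\frac{\pi}{4(\pi-\arcsin\tau)}$. The
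algorithms use upper bounds on $\tau$ and on the Lipschitz constants.
\end{abstract}

\section{Introduction}

Objective-function-free optimization (OFFO) methods owe much of their
popularity to their tolerance of noise. Gratton, Jerad and Toint \cite{GJT}
extended one of them, Adagrad, to nonconvex problems with bounds, and proved
that it needs $\calO(\epsilon^{-2})$ exact gradients to reach accuracy
$\epsilon$ (see \cite{BGMT} for a stochastic version). In their experiments,
the method remains reliable when every partial derivative is perturbed by up
to 25\% of relative noise. Classical trust-region methods, which are faster on
clean data, mostly fail once noise is added to gradients and function values.
This paper asks how much speed must really be given up to obtain such
robustness.

The question becomes precise when the Hessian is Lipschitz continuous. With
exact gradients and no constraints, accelerated methods then need
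$\calO(\epsilon^{-7/4})$ evaluations \cite{CDHS,LiLin}, an order recently
shown to be optimal \cite{Zhou,Zhang}. Similar orders are known with bounds for
Newton-CG methods using exact derivatives and scaled criticality conditions
\cite{ONW,XW}. (The choice of condition matters: on polytopes, a small distance
from the negative gradient to the normal cone costs deterministic first-order
methods $\Omega(\epsilon^{-2})$ evaluations \cite{HMT}.)

Acceleration is however known to accumulate errors \cite{DGN}. Unaccelerated
methods accept a fixed relative error on the gradient \cite{Polyak,Carter}, but
the analyses of momentum methods that we know of keep the accelerated rate on
strongly convex problems only if this error is below a negative power of the
condition number \cite{Gannot,Vasin,Kornilov}, or if it is random and unbiased
\cite{VBS,YCF}. We are not aware of a dimension-independent bound better than
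$\calO(\epsilon^{-2})$ for nonconvex problems with a fixed level $\tau>0$ of
worst-case relative error, even without constraints.

We determine the optimal exponent of $\epsilon$ for the two natural meanings
of ``relative error'', and the answers differ. If each partial derivative has
a relative error at most $\tau$, the exponent is $7/4$ for \emph{every}
$\tau<1$, bounds included. Rounding all partial derivatives to the nearest
signed power of two, for instance, leaves it unchanged. If the error is only
bounded by $\tau$ times the norm of the gradient, problems with bounds cannot
in general be solved, and the exponent for deterministic methods on
unconstrained problems is
\begin{equation}\label{etau}
e(\tau)\eqdef\frac32+\frac{\pi}{4(\pi-\arcsin\tau)}.
\end{equation}
It increases from $7/4$ to $2$ as $\tau$ goes from $0$ to $1$, and
$e(\half)=9/5$. Some acceleration thus always survives, but any positive error
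level changes the exponent.

Our algorithms treat the choice of successive steps as an online learning
problem, an idea due to Cutkosky, Mehta and Orabona \cite{CMO} and used for
acceleration there and in \cite{JMP}. What makes them robust is that the
gradient is nearly affine in a small region. A weighted sum of past gradients
can therefore be \emph{measured}, by one evaluation at an average of past
points. The error is then relative to the sum itself, however much its terms
cancel.

Section~\ref{algo-s} describes the class of algorithms. It is specialized to
componentwise errors in Section~\ref{comp-s} and to normwise errors in
Section~\ref{norm-s}, and sharpness is discussed in each case.
Section~\ref{concl-s} concludes, and the Appendix proves the lower bound
corresponding to \eqref{etau}.

\section{Accelerated first-order methods with inexact gradients}\label{algo-s}

We consider the problem
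\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad
\calF=\{x\in\R^n\mid \ell_i\le x_i\le u_i \mbox{ for } i=1,\ldots,n\},
\end{equation}
where $\calF$ is nonempty and bounds may be infinite. We write $g=\nabla f$
and $[a]_+=\max[a,0]$, and all norms are Euclidean. Our assumptions on the
problem are the following.
\begin{description}
\item[AS.1:] $f$ is twice continuously differentiable near $\calF$.
\item[AS.2:] There are $L,M>0$ such that $\|\nabla^2f(x)\|\le L$ and
$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y\in\calF$.
\item[AS.3:] $f\ge f_{\rm low}$ on $\calF$. We set
$\Gamma_0=f(x_0)-f_{\rm low}$, where $x_0$ is the starting point.
\end{description}
No bound on the gradient is needed. As in \cite{GJT}, a point $x\in\calF$ is
$\epsilon$-approximate first-order critical if $\chi(x)\le\epsilon$, where
\begin{equation}\label{chi}
\chi(x)=\Big(\sum_{i=1}^n\chi_i(x)^2\Big)^{1/2},\qquad
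\chi_i(x)=\left\{\begin{array}{ll}
|g_i(x)|\min[1,x_i-\ell_i]&\mbox{if } g_i(x)\ge0,\\
|g_i(x)|\min[1,u_i-x_i]&\mbox{otherwise.}\end{array}\right.
\end{equation}
In particular $\chi(x)=\|g(x)\|$ if $\calF=\R^n$.

An evaluation at $x$ returns a vector $\hg(x)$, which an adversary may choose
in view of the whole history. For a given $\tau\in[0,1)$, we assume \emph{one}
of the next two conditions.
\begin{description}
\item[AS.4:] $|\hg_i(x)-g_i(x)|\le\tau|g_i(x)|$ for $i=1,\ldots,n$.
\item[AS.5:] $\calF=\R^n$ and $\|\hg(x)-g(x)\|\le\tau\|g(x)\|$.
\end{description}
Bounds must be excluded from AS.5. Indeed, on $[0,1]\times[-1,1]$, the answer
$\hg=(1,0)^T$ satisfies the normwise inequality for both functions
$x_1\pm\tau x_2$, and every point has $\chi\ge\tau$ for one of them.

We set $\gamma=(1-\tau)/(1+\tau)$ and denote by $\widehat\chi$ the measure
\eqref{chi} computed from $\hg$. Our algorithm, called \al{AVEL} (for Averaged
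gradients and VELocities), builds each step as a sum of small ``velocities''.

\inbox{\medskip{\bf Algorithm 2.1: {\sf AVEL}}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calF$, an accuracy
$\epsilon>0$, an integer $T\ge1$, a radius $\Delta>0$ and a speed limit
$\nu\in(0,\infty]$. Set $k=0$.
\item[Step 1: Restart.] Set $\calV=(\calF-x_k)/T$, $s_0=v_0=0$ and $t=1$.
\item[Step 2: Inner loop.] Set $y_t=x_k+s_{t-1}+\half v_{t-1}$. Select
$v_t\in\calV$, evaluating $\hg$ only at convex combinations of
$y_1,\ldots,y_t$, and set $s_t=s_{t-1}+v_t$. If
\[
t<T,\qquad\|s_t\|\le\Delta\qquad\mbox{and}\qquad\|v_t\|\le\nu,
\]
increase $t$ by one and repeat Step~2.
\item[Step 3: Termination test.] Set $\bar y=(y_1+\cdots+y_t)/t$. If
$\widehat\chi(\bar y)\le(1-\tau)\epsilon$, return $\bar y$.
\item[Step 4: New iterate.] Set $x_{k+1}=x_k+s_t$, increase $k$ by one and go
to Step~1.
\end{description}}

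The vectors $s_t$ and $y_t-x_k$ are nonnegative combinations of elements of
$\calV$ with total weight at most $T$. Since $\calV$ is convex and contains
the origin, all iterates and evaluation points are feasible. A member of the
class is specified by the rule selecting $v_t$.

For the analysis, we fix an iteration $k$ and let $t$ be the final value of
the inner counter. Let $q$ be the second-order Taylor model of $f$ at $x_k$
(which the algorithm never forms), and
\[
h_r=\nabla q(y_r),\quad \omega=2M\Delta^2,\quad
E(z_0,\ldots,z_l)=\sum_{j=1}^l\|z_j-z_{j-1}\|^2,\quad
E_t=E(0,v_1,\ldots,v_t,0).
\]
Both of our upper bounds rest on the following lemma.

\llem{basic}{Suppose that AS.1, AS.2 and either AS.4 or AS.5 hold. Then every
convex combination $y$ of $y_1,\ldots,y_t$ satisfies
\begin{equation}\label{affine}
\|y-x_k\|\le2\Delta\qquad\mbox{and}\qquad\|g(y)-\nabla q(y)\|\le\omega,
\end{equation}
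and
\begin{equation}\label{decr}
f(x_k+s_t)-f(x_k)\le\sum_{r=1}^th_r^Tv_r+5LE_t+2M\Delta^3.
\end{equation}
Moreover, $\chi(\bar y)\le\epsilon$ if the algorithm terminates in Step~3, and
$\chi(\bar y)>\gamma\epsilon$ otherwise.}

\begin{pf}
We have $y_1=x_k$ and $y_r-x_k=\frac32s_{r-1}-\half s_{r-2}$ for $r\ge2$,
while $\|s_r\|\le\Delta$ for $r<t$. With AS.2, this gives \eqref{affine}. Let
$H=\nabla^2f(x_k)$. The midpoint rule is exact for $q$, so that
\begin{align*}
q(x_k+s_r)-q(x_k+s_{r-1})&=h_r^Tv_r+\half(v_r-v_{r-1})^THv_r\\
&=h_r^Tv_r+\quarter\big[v_r^THv_r-v_{r-1}^THv_{r-1}
+(v_r-v_{r-1})^TH(v_r-v_{r-1})\big].
\end{align*}
Summing yields $q(x_k+s_t)-f(x_k)\le\sum_rh_r^Tv_r+\quarter LE_t$. If
$\|v_t\|\le\Delta$, the value of $f-q$ at $x_k+s_t$ is at most
$M(2\Delta)^3/6\le2M\Delta^3$. Otherwise it is at most
$L\|s_t\|^2\le4L\|v_t\|^2\le4LE_t$. This proves \eqref{decr}. The last
statement follows from $(1-\tau)\chi\le\widehat\chi\le(1+\tau)\chi$, which is
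immediate under AS.5 and holds under AS.4 because $\hg_i$ and $g_i$ have the
same sign.
\end{pf}

\section{Componentwise errors with bound constraints}\label{comp-s}

With exact data, one could take for $v_t$ the projection on $\calV$ of a
negative multiple of $h_1+\cdots+h_t$, as in dual averaging \cite{Nesterov}.
Neither obvious inexact version is suitable. A sum of noisy gradients drifts
away from the true sum, while measuring the whole sum afresh for each $t$ makes
$v_t$ oscillate and $E_t$ large. Under AS.4, however, we can measure the sum
over \emph{any} window of indices, with the correct sign in each component up
to the error in \eqref{affine}. We reconcile these mutually inconsistent
measurements by a shortest-path recursion, which we first study for one
variable and one bound.

\llem{scalar}{Let $d\in[0,\infty]$, $e\ge0$, and let $m\ge1$ and
$\bar l\in\{0,\ldots,m\}$ be integers. Given reals $P_0=0,P_1,\ldots,P_{\bar l}$,
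suppose that
\[
o_{j,l}=\theta_{j,l}(P_l-P_j+e_{j,l}),\qquad\theta_{j,l}\in[\gamma,1],
\qquad|e_{j,l}|\le e\qquad(0\le j<l\le\bar l).
\]
Define $a_0=0$ and $a_l=\min\big[d,\ \min_{j<l}(a_j+[o_{j,l}]_+)\big]$. Then,
for every real $a\in[0,d]$,
\[
\sum_{l=1}^{\bar l}(P_l-P_{l-1})(a-a_l)+\quarter E(a_0,\ldots,a_{\bar l},a)
\le\frac{2a^2}{\gamma}+2m^2e^2.
\]}

\begin{pf}
In the manner of McShane's Lipschitz extension, define
\[
\psi_l(y)=\min\Big[d,\ \min_{j\le l}\big(a_j+[y-P_j]_+\big)\Big],\qquad
\Phi_l(y)=\int_{-\infty}^y\psi_l .
\]
Each $\psi_l$ is nondecreasing, 1-Lipschitz and zero on $(-\infty,0]$, and
$\psi_l\le\psi_{l-1}$. Thus $\Phi_l$ is nonnegative and convex with a
1-Lipschitz derivative, whence
\begin{equation}\label{breg}
\half\big(\psi_l(y)-\psi_l(y')\big)^2\le
\Phi_l(y)-\Phi_l(y')-\psi_l(y')(y-y')\le\half(y-y')^2 .
\end{equation}
Our assumption on $o_{j,l}$ implies that
\begin{equation}\label{obs}
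\gamma[P_l-P_j-e]_+\le[o_{j,l}]_+\le[P_l-P_j+e]_+ .
\end{equation}
Let $l\ge1$. The second inequality gives $a_l\le\psi_{l-1}(P_l+e)$. Since
$\psi_l(P_l)=\min[\psi_{l-1}(P_l),a_l]$, we deduce that
\begin{equation}\label{close}
|\psi_l(P_l)-a_l|\le e,
\end{equation}
which also holds for $l=0$. By continuity, there is also a $y_*\le P_l+e$ with
$\psi_{l-1}(y_*)=a_l$. We claim that
\[
\Phi_l(P_l)\le\Phi_{l-1}(y_*)+a_l(P_l-y_*)+\half e^2 .
\]
If $y_*\le P_l$, this holds because $\Phi_l(y_*)\le\Phi_{l-1}(y_*)$ and
$\psi_l\le a_l$ on $[y_*,P_l]$. If $y_*>P_l$, it follows from
$\Phi_l(P_l)\le\Phi_{l-1}(P_l)$ and the upper bound in \eqref{breg}. On the
other hand, the lower bound in \eqref{breg}, \eqref{close} and the inequality
$(x+y)^2\ge\half x^2-y^2$ give
\[
\Phi_{l-1}(P_{l-1})\ge\Phi_{l-1}(y_*)+a_l(P_{l-1}-y_*)
+\quarter(a_l-a_{l-1})^2-\half e^2 .
\]
Subtracting, summing over $l$ and using $\Phi_0(P_0)=0$, we obtain that
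\begin{equation}\label{up}
\Phi_{\bar l}(P_{\bar l})\le\sum_{l=1}^{\bar l}
\Big[a_l(P_l-P_{l-1})-\quarter(a_l-a_{l-1})^2\Big]+me^2 .
\end{equation}
The first inequality in \eqref{obs} yields $a_l\ge\min[d,\gamma(P_l-le)]$ by
induction, and therefore $\psi_{\bar l}(y)\ge\min[d,\gamma(y-me)]$ for all
$y$. Hence $\psi_{\bar l}(y_a)=a$ for some $y_a\in[0,a/\gamma+me]$. Using
\eqref{breg} with $y'=y_a$, \eqref{close} and $\Phi_{\bar l}(y_a)\ge0$, we
find that
\[
\Phi_{\bar l}(P_{\bar l})\ge aP_{\bar l}-\frac{a^2}{\gamma}-mea
+\quarter(a-a_{\bar l})^2-\half e^2 .
\]
The conclusion follows by comparing with \eqref{up}, since
$mea\le a^2+\quarter m^2e^2$ and $\quarter m^2+m+\half\le2m^2$.
\end{pf}

Errors thus cost only a constant factor, however long the sequence. But
measuring all windows in an inner loop would take about $T^2$ evaluations,
which would cancel the benefit of acceleration. We therefore apply the
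recursion on $J$ nested time scales, with only $m$ terms on each. Given
integers $J\ge1$ and $m\ge2$, we set
\[
T=m^J,\qquad\Lambda=(32/\gamma)^J,\qquad
w_p=6L\,2^J(16/\gamma)^{p-1}\quad(p=1,\ldots,J+1),
\]
and denote by $v^-$ and $v^+$ the vectors of lower and upper bounds of the box
$\calV$. The velocities are produced by the call \al{VEL}$(J,0)$ of the
following procedure, which is abandoned when the inner loop stops. Minima and
positive parts are taken componentwise.

\inbox{\medskip{\bf Algorithm 3.1: {\sf VEL}$(p,z_0)$, for $z_0\in\calV$}

\medskip
Split the next $m^p$ values of the inner counter into consecutive blocks
$B_1,\ldots,B_m$ of equal size. Set $a_0=b_0=0\in\R^n$ and perform the
following steps for $l=1,\ldots,m$.
\begin{description}
\item[Step 1: Finer scale.] If $p>1$, call \al{VEL}$(p-1,z_{l-1})$ to produce
the velocities with indices in $B_l$.
\item[Step 2: Measurements.] For $j=0,\ldots,l-1$, let
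$W=B_{j+1}\cup\cdots\cup B_l$ and
\[
o_{j,l}=\frac{|W|}{8w_p(1+\tau)}\;\hg\Big(\frac1{|W|}\sum_{r\in W}y_r\Big).
\]
\item[Step 3: Update.] Set $z_l=z_0-a_l+b_l$, where
\[
a_l=\min\Big[z_0-v^-,\ \min_{j<l}\big(a_j+[o_{j,l}]_+\big)\Big],\quad
b_l=\min\Big[v^+-z_0,\ \min_{j<l}\big(b_j+[-o_{j,l}]_+\big)\Big].
\]
If $p=1$, then $B_l$ contains a single index $t$; set $v_t=z_l$.
\end{description}}

Note that $z_l\in\calV$, and that the points $y_r$ are available when needed
because $y_r$ only depends on earlier velocities. An iteration of \al{AVEL}
makes at most $(T-1)/(m-1)$ calls, each with at most $m(m+1)/2$ measurements
of its own. Including the termination test, it therefore uses at most $2mT$
evaluations. If partial sums of the $y_r$ are stored, the arithmetic cost is
$\calO(n)$ per evaluation.

\llem{regret}{Suppose that AS.1, AS.2 and AS.4 hold and that the velocities
are produced by \al{VEL}$(J,0)$. Then, for every $v_*\in\calV$,
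\begin{equation}\label{reg}
\sum_{r=1}^th_r^T(v_r-v_*)+6LE_t\le12\Lambda L\|v_*\|^2
+\frac{m^4T^2\omega^2}{12L}.
\end{equation}}

\begin{pf}
Consider a call at level $p$ which has computed $z_1,\ldots,z_{\bar l}$, and
let $S_l=\sum_{r\in B_l}h_r$ and $P_l=(S_1+\cdots+S_l)/(8w_p)$. Because
$\nabla q$ is affine, AS.4 and \eqref{affine} show that each component of
$o_{j,l}$ has the form required by Lemma~\ref{scalar}, with error vectors
satisfying $\|e_{j,l}\|\le m^p\omega/(8w_p)$. There are at most $m^2$ such
vectors. If $e_i$ is the largest modulus of their $i$-th components, then
$\sum_ie_i^2\le m^{2p+2}\omega^2/(8w_p)^2$.

We apply Lemma~\ref{scalar} twice in each component: to $(P_l,a_l)$ with
$a=[z_0-v_*]_+$, and to $(-P_l,b_l)$ with $b=[v_*-z_0]_+$ in place of $a$.
Observe that $z_l-v_*=(a-a_l)-(b-b_l)$, that
$\|a\|^2+\|b\|^2=\|v_*-z_0\|^2$, and that
\[
E(z_0,\ldots,z_{\bar l},v_*)\le2E(a_0,\ldots,a_{\bar l},a)
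+2E(b_0,\ldots,b_{\bar l},b).
\]
Adding the $2n$ inequalities, multiplying by $8w_p$ and using $w_p\ge12L$, we
obtain that
\begin{equation}\label{level}
\sum_{l=1}^{\bar l}S_l^T(z_l-v_*)+w_pE(z_0,\ldots,z_{\bar l},v_*)
\le w_{p+1}\|v_*-z_0\|^2+\frac{m^{2p+4}\omega^2}{24L}.
\end{equation}

We now show by induction on $p$ that any nonempty initial segment
$v_{r_1},\ldots,v_{r_2}$ of the velocities produced by a call
\al{VEL}$(p,z_0)$ satisfies, for all $v_*\in\calV$,
\begin{equation}\label{ind}
\sum_{r=r_1}^{r_2}h_r^T(v_r-v_*)+12L\,2^{J-p}E(z_0,v_{r_1},\ldots,v_{r_2},v_*)
\le w_{p+1}\|v_*-z_0\|^2+\frac{m^{2p+4}\omega^2}{12L}.
\end{equation}
For $p=1$ this follows from \eqref{level}. Let $p>1$ and
$r_2\in B_{\bar l+1}$. We apply the induction hypothesis to each block $B_l$
with $l\le\bar l$, with $z_l$ in place of $v_*$, and to the part of
$B_{\bar l+1}$ ending at $r_2$, with $v_*$ itself. We add these inequalities
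to \eqref{level}. The linear terms combine into that of \eqref{ind}, and
$w_pE(z_0,\ldots,z_{\bar l},v_*)$ cancels from both sides. The remaining
$E$-terms sum to $12L\,2^{J-p+1}$ times the value of $E$ on the sequence
$z_0,v_{r_1},\ldots,v_{r_2},v_*$ with $z_l$ inserted after $B_l$ for
$l\le\bar l$. No two inserted points are adjacent, so deleting them at most
doubles $E$. Finally, the error terms are as claimed because
$m\cdot m^{2p+2}\le\half m^{2p+4}$. This proves \eqref{ind}.

The bound \eqref{reg} is obtained for $p=J$ and $z_0=0$, since
$E(0,v_1,\ldots,v_t,v_*)\ge\half E_t-\|v_*\|^2$ and
$w_{J+1}+12L=6\Lambda L+12L\le12\Lambda L$.
\end{pf}

We can now state our main result.

\lthm{main}{Suppose that AS.1--AS.4 hold for some $\tau<1$. Let $J\ge1$ be an
integer, $\bar M=\max[L,M]$, and let $\epsilon$ be small enough to ensure that
$R\eqdef\big(L^2/(\bar M\epsilon)\big)^{1/4}\ge2^{J+1}$. Apply \al{AVEL} to
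problem \eqref{problem} with velocities produced by \al{VEL}$(J,0)$ and
\[
m=\lfloor R^{1/(J+1)}\rfloor,\qquad T=m^J,\qquad
\Delta=\frac{\gamma\epsilon T^2}{26\Lambda L},\qquad\nu=\frac{\Delta}{T}.
\]
Then it returns a point $\bar y\in\calF$ with $\chi(\bar y)\le\epsilon$ after
at most
\begin{equation}\label{bound}
2R+\Big(\frac{52}{\gamma}\Big)^{2(J+1)}R^{\frac{2}{J+1}}\;
\frac{\Gamma_0L^{1/2}\bar M^{1/4}}{\epsilon^{7/4}}
\end{equation}
evaluations of $\hg$. For fixed $\tau$, $L$, $M$ and $\Gamma_0$, the choice
$J+1=\lfloor\sqrt{\log_2R}\rfloor$ (possible if $R\ge16$) bounds this number by
$\epsilon^{-7/4}\exp\big(\calO(\sqrt{\log(1/\epsilon)})\big)$, independently of
$n$.}

\begin{pf}
Since $mT\le R$, we have $m^2T^4\le L^2/(\bar M\epsilon)\le L/\epsilon$. The
definition of $\Delta$ then gives
\begin{equation}\label{small}
2m^2M\Delta T^2\le L,\qquad16L\Delta^2\le\gamma\epsilon,\qquad\Delta\le1 .
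\end{equation}
Let $\eta=L\Delta^2/T^2$. The first of these inequalities implies that
$m^4T^2\omega^2/(12L)\le\eta/12$ and $\Delta\omega=2M\Delta^3\le\eta/4$.
Consider an iteration at which the algorithm does not terminate. By
\eqref{decr} and \eqref{reg}, for all $v_*\in\calV$,
\begin{equation}\label{key}
f(x_{k+1})-f(x_k)\le t\,\nabla q(\bar y)^Tv_*+12\Lambda L\|v_*\|^2-LE_t
+\frac{\eta}{3}.
\end{equation}
We show that $f$ decreases by at least $\eta/4$. If $\|v_t\|>\nu$, then
$LE_t>\eta$ and it suffices to take $v_*=0$.

Otherwise $\|s_t\|\le t\nu\le\Delta$, and so $t=T$. Write $\bar g=g(\bar y)$.
Let $\delta_i=\min[1,x_{i,k}-\ell_i]$ if $\bar g_i\ge0$ and
$\delta_i=\min[1,u_i-x_{i,k}]$ otherwise, and set $\xi_i=|\bar g_i|\delta_i$.
From \eqref{chi},
\[
\chi_i(\bar y)\le\xi_i+[\bar g_i(\bar y_i-x_{i,k})]_+ .
\]
Suppose that the last term is positive, say with $\bar g_i>0$ and
$\bar y_i>x_{i,k}$. Then some velocity has a positive $i$-th component, and so
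does some $b_l$ in some call. This requires a measurement with a negative
$i$-th component. By AS.4, $g_i(y)<0$ at the corresponding point $y$, and
\eqref{affine} gives $|\bar g_i|\le\|g(\bar y)-g(y)\|\le4L\Delta$. The case
$\bar g_i<0$ is symmetric. Hence
\[
\gamma\epsilon<\chi(\bar y)\le\|\xi\|+4L\Delta\|\bar y-x_k\|
\le\|\xi\|+8L\Delta^2,
\]
and $\|\xi\|\ge\gamma\epsilon/2$ by \eqref{small}. The vector $d$ with
components $d_i=-{\rm sign}(\bar g_i)\,\delta_i\xi_i/\|\xi\|$ satisfies
$x_k+d\in\calF$, $\|d\|\le1$ and $\bar g^Td=-\|\xi\|$. As $\Delta\le1$, we may
take $v_*=\Delta d/T$ in \eqref{key}. Using \eqref{affine} and
$\Delta\gamma\epsilon/2=13\Lambda\eta$, we conclude that
\[
f(x_{k+1})-f(x_k)\le-13\Lambda\eta+\frac{\eta}{4}+12\Lambda\eta+\frac{\eta}{3}
\le-\frac{\eta}{4}.
\]

By AS.3, there are thus at most $1+4\Gamma_0/\eta$ iterations, and at most
\[
2mT\Big(1+\frac{4\Gamma_0}{\eta}\Big)
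=2mT+5408\,\frac{m}{T}\,\frac{\Lambda^2L\Gamma_0}{\gamma^2\epsilon^2}
\]
evaluations. This gives \eqref{bound}, because $mT\le R$,
$m/T\le2^{J-1}R^{-1+2/(J+1)}$, $2704\cdot2048^J\le52^{2(J+1)}$ and
$L/(\epsilon^2R)=L^{1/2}\bar M^{1/4}\epsilon^{-7/4}$. The last statement
follows by substitution.
\end{pf}

Only upper bounds on $L$, $M$ and $\tau$ are used. If none is known, one may
run the algorithm as if $L=M=1/\gamma=\log(1/\epsilon)$. For any given problem,
these values are valid once $\epsilon$ is small enough, and \eqref{bound}
with the above choice of $J$ is still $\epsilon^{-7/4-o(1)}$.

The theorem also covers the noise used in the experiments of \cite{GJT}, where
each sample of $g_i(x)$ is multiplied by an independent factor
$1+\sigma{\cal N}(0,1)$, for any $\sigma>0$. Let $N$ be the bound \eqref{bound}
for $\tau=\half$, let $\varrho\in(0,1)$, and let $\hg$ be the mean of
$\lceil8\sigma^2\log(2nN/\varrho)\rceil$ samples. The Gaussian tail bound and a
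union bound show that, with probability at least $1-\varrho$, AS.4 holds with
$\tau=\half$ at each of the first $N$ evaluations. The conclusion of the
theorem then applies, although the noise on active variables does not vanish
at a solution.

Exact gradients satisfy AS.4, and $\chi=\|g\|$ when there are no bounds. The
exponent $7/4$ is therefore optimal, by the following known result.

\lthm{sharp1}{(\cite{Zhou} for deterministic methods,
\cite[Theorem~3.1]{Zhang} for randomized ones.) There is an absolute constant
$c>0$ with the following property. Given $L,M,\Gamma_0>0$ and $\epsilon$ small
enough, any method which uses exact values of $f$ and $g$ and which, for every
$n$ and every unconstrained problem satisfying AS.1--AS.3, finds a point with
$\|g\|\le\epsilon$ with probability at least $2/3$, needs at least
$c\,\Gamma_0L^{1/2}M^{1/4}\epsilon^{-7/4}$ evaluations in the worst case.}

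\section{A ``fractional momentum'' variant for normwise errors}\label{norm-s}

Under AS.5, the adversary may rotate the gradient by an angle up to
$\arcsin\tau$. Summing gradients to form a velocity introduces a phase lag of
$\pi/2$ at low frequencies, which leaves no margin for such a rotation. We
therefore use a fractional sum of order $\beta<1$, whose lag is at most
$\beta\pi/2$, in the spirit of Bode's constant-phase feedback design
\cite{Bode}. Half of this sum is measured, by averaging points, and the other
half is computed.

Choose $\beta\in(0,1)$ such that $\delta\eqdef\cos(\beta\pi/2)-\tau>0$. Define
positive numbers $c_j$ by $(1-\zeta)^{-\beta/2}=\sum_{j\ge0}c_j\zeta^j$, let
$C_t=c_0+\cdots+c_{t-1}$, and set
\begin{equation}\label{frac}
o_t=C_t\,\hg\Big(\frac1{C_t}\sum_{r=1}^tc_{t-r}y_r\Big),\qquad
v_t=-\lambda\sum_{r=1}^tc_{t-r}o_r,\qquad
\lambda=\frac{\delta(1-\beta)}{800L}.
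\end{equation}
This rule uses a single evaluation per velocity.

\lthm{normthm}{Suppose that AS.1--AS.3 and AS.5 hold. Let
$\kappa_1=(1-\beta)\gamma^2/64$ and $\kappa_2=\delta\kappa_1/32$, and suppose
that $M\lambda^2\epsilon\le\kappa_2$. Apply \al{AVEL} with the rule
\eqref{frac} and
\[
T=\Big\lfloor\Big(\frac{\kappa_2}{M\lambda^2\epsilon}\Big)^{\frac1{2+2\beta}}
\Big\rfloor,\qquad\Delta=\lambda T^{1+\beta}\epsilon,\qquad\nu=\infty .
\]
Then it returns a point with $\|g(\bar y)\|\le\epsilon$ after at most
\begin{equation}\label{bound2}
(T+1)\Big(1+\frac{4\Gamma_0}{\delta\kappa_1\lambda T^{1+\beta}\epsilon^2}\Big)
=\calO\Big(\epsilon^{-\frac32-\frac1{2(1+\beta)}}\Big)
\end{equation}
evaluations of $\hg$, independently of $n$. In particular, every exponent
larger than $e(\tau)$ is achieved for a suitable $\beta$.}

\begin{pf}
Consider an iteration at which the algorithm does not terminate, and let
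$N=T^{1+\beta}$. Our parameters ensure that $M\Delta^2\le\kappa_2\epsilon$. We
view $h$, $o$ and $v$ as sequences indexed by $1,\ldots,t$, with the $\ell_2$
inner product, and let $G$ be the operator $(Gh)_r=\sum_{j\le r}c_{r-j}h_j$.
Thus $v=-\lambda Go$. Define
\[
Q=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{{\rm i}\phi}|^{-\beta}\,
\Big\|\sum_{r=1}^th_re^{{\rm i}r\phi}\Big\|^2d\phi .
\]
As $\beta<1$, the function $(1-\zeta)^{-\beta/2}$ belongs to the Hardy space
$H^2$. Its square, which is the symbol of $G^2$, has an argument of modulus at
most $\beta\pi/2$ on the unit circle. Parseval's identity therefore gives
\begin{equation}\label{pars}
\|Gh\|^2\le Q,\qquad\|G^Th\|^2\le Q,\qquad
\langle h,G^2h\rangle\ge\cos(\beta\pi/2)\,Q .
\end{equation}
It also gives $\sum_jc_j^2\le1/(1-\beta)$, since
$|1-e^{{\rm i}\phi}|\ge2|\phi|/\pi$. Moreover,
$C_T=\prod_{j=1}^{T-1}(1+\beta/(2j))\le2T^{\beta/2}$, so that
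$\sum_{r\le T}C_r^2\le4N$.

By AS.5 and \eqref{affine},
$\|o_r-(Gh)_r\|\le\tau\|(Gh)_r\|+2C_r\omega$. Hence
\begin{equation}\label{oerr}
\|o-Gh\|\le\tau\sqrt Q+\Omega,\qquad\|o\|\le2\sqrt Q+\Omega,\qquad
\mbox{where}\quad\Omega=4\omega\sqrt N\le8\kappa_2\epsilon\sqrt N .
\end{equation}
With \eqref{pars}, this yields
\[
\langle h,v\rangle=-\lambda\langle h,G^2h\rangle
-\lambda\langle G^Th,o-Gh\rangle
\le-\lambda\delta Q+\lambda\Omega\sqrt Q
\le-\frac34\lambda\delta Q+\frac{\lambda\Omega^2}{\delta}.
\]
The differences $v_r-v_{r-1}$ are obtained from $o$ through the symbol
$-\lambda(1-\zeta)^{1-\beta/2}$, whose modulus is at most $2\lambda$, and
$\|v_t\|^2\le\lambda^2\|o\|^2/(1-\beta)$ by the Cauchy--Schwarz inequality. Thus
\[
5LE_t\le\frac{25L\lambda^2}{1-\beta}\|o\|^2=\frac{\lambda\delta}{32}\|o\|^2
\le\frac{\lambda\delta Q}{4}+\frac{\lambda\delta\Omega^2}{16},
\]
and \eqref{decr} gives
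\begin{equation}\label{decr2}
f(x_{k+1})-f(x_k)\le-\frac{\lambda\delta Q}{2}
+\frac{2\lambda\Omega^2}{\delta}+2M\Delta^3
\le-\frac{\lambda\delta Q}{2}
+\lambda N\epsilon^2\Big(\frac{128\kappa_2^2}{\delta}+2\kappa_2\Big).
\end{equation}

We next show that $Q\ge\kappa_1N\epsilon^2$. Suppose first that
$\|s_t\|>\Delta$. Since $s_t=-\lambda\sum_rC_{t-r+1}o_r$, we have
$\lambda N\epsilon<2\lambda\sqrt N\|o\|$. As $\Omega\le\epsilon\sqrt N/4$,
\eqref{oerr} then gives $Q\ge N\epsilon^2/64$. Otherwise $t=T$ and, by
Lemma~\ref{basic},
$\|\nabla q(\bar y)\|\ge\gamma\epsilon-\omega\ge\gamma\epsilon/2$. Now
\[
T\,\nabla q(\bar y)=\sum_{r=1}^Th_r=\sum_{r=1}^Tc'_{T-r}(Gh)_r,
\]
where $c'_j=\prod_{l=1}^j(1-\beta/(2l))\le(j+1)^{-\beta/2}$ are the Taylor
coefficients of $(1-\zeta)^{\beta/2-1}$. Therefore
$T^2\|\nabla q(\bar y)\|^2\le QT^{1-\beta}/(1-\beta)$, and
$Q\ge(1-\beta)\gamma^2N\epsilon^2/4$. The claim holds in both cases.

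The last bracket in \eqref{decr2} is at most $\delta\kappa_1/4$, so $f$
decreases by at least $\delta\kappa_1\lambda N\epsilon^2/4$. Each iteration
uses at most $T+1$ evaluations, and \eqref{bound2} follows from AS.3. Finally,
$\beta$ may be chosen arbitrarily close to $1-(2/\pi)\arcsin\tau$, for which
value the exponent in \eqref{bound2} is $e(\tau)$.
\end{pf}

The loss with respect to Theorem~\ref{main} cannot be avoided by any
deterministic method, even one that is given exact values of the objective.

\lthm{sharp2}{The bound \eqref{bound2} is essentially sharp in the following
sense. There are absolute constants $L$, $M$ and $\Gamma_0$ and, for each
$\tau\in[0,1)$, a constant $c>0$ such that, for every small enough $\epsilon$
and every deterministic algorithm using values of $f$ and $\hg$, there exist a
dimension $n$, a function $f$ and an oracle $\hg$ satisfying AS.1--AS.3 (with
$x_0=0$) and AS.5, for which the algorithm needs at least
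$c\,\epsilon^{-e(\tau)}$ evaluations to produce a point with
$\|g\|\le\epsilon$.}

The proof is given in the Appendix. Together with Theorem~\ref{main}, this
shows that componentwise errors of 99\% allow a smaller deterministic exponent
than normwise errors of 1\%.

\section{Conclusions}\label{concl-s}

For nonconvex problems with Lipschitz gradient and Hessian, tolerance of
componentwise relative errors costs nothing in the complexity exponent. An OFFO
method attains the optimal value $7/4$ for the criticality measure \eqref{chi},
in the presence of bounds and for every error level below one. For normwise
errors and unconstrained problems, the optimal exponent of deterministic
methods is given by \eqref{etau}.

These results concern the order of complexity. Our constants are large and the
algorithms have not been tested numerically, so we make no claim about their
practical efficiency. We do not know whether the subpolynomial factor in
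Theorem~\ref{main} can be removed, or whether Theorem~\ref{sharp2} extends to
randomized methods.

\appendix
\section{Proof of Theorem~\ref{sharp2}}

We chain quadratic blocks as in \cite{Zhou}, using the gates with positive
forcing of \cite{Zhang}, and hide the chain by the resisting rotation of
\cite{NY,CDHS2}. The new ingredient is a block which an admissible distortion
of the gradient makes harder to solve. Let $\theta=\arcsin\tau$ and
$\alpha=2-2\theta/\pi\in(1,2]$, so that $e(\tau)=\frac32+\frac1{2\alpha}$.

\llem{block}{Let $K\ge2$ be an integer and $\mu=K^{-\alpha}/(1-1/K)\le1$. There
exist a dimension $d$, a symmetric matrix $A\in\R^{d\times d}$ with
$\mu I\preceq A\preceq5I$, a matrix $D$ with $\|D-I\|\le\tau$, and unit vectors
$a$ and $b$ such that
\[
a^T(DA)^jDb=0\quad(0\le j<K)\qquad\mbox{and}\qquad
a^TA^{-1}b\ge\frac1{24\mu}.
\]}

\begin{pf}
Let $z(\zeta)=\mu-\zeta^{-1}(1-\zeta)^\alpha$ for $0<|\zeta|\le1$. For
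$\phi\in[0,2\pi]$,
\[
z(e^{{\rm i}\phi})=\mu+\big(2\sin(\phi/2)\big)^\alpha
e^{{\rm i}(\pi-\phi)(1-\alpha/2)} .
\]
Hence $|\arg z|\le\theta$ and $\mu\le|z|\le5$ on the unit circle. In
particular, $\zeta z(\zeta)$ has winding number one there, so it has exactly
one zero in the disk. By the choice of $\mu$, this zero is $\zeta_0=1-1/K$, and
$z'(\zeta_0)=\mu(1/\zeta_0+\alpha K)\le3\mu K$. For any complex polynomial $P$
of degree less than $K$, the function
\[
\zeta^K\Big(\frac1{z(\zeta)}-P(z(\zeta))\Big)\frac{\zeta-\zeta_0}{1-\zeta_0\zeta}
\]
is therefore analytic in the disk and continuous on its closure. Evaluating it
at $\zeta_0$ and using the maximum principle, we obtain that
\[
\max_{|\zeta|=1}\Big|\frac1z-P(z)\Big|\ge
\frac{\zeta_0^K}{z'(\zeta_0)(1-\zeta_0^2)}\ge\frac1{24\mu}.
\]
Consider the span of $1/z,1,z,\ldots,z^{K-1}$ with the supremum norm on the
circle. By the Hahn--Banach theorem, some functional of norm one on this space
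vanishes on $1,\ldots,z^{K-1}$ and takes a real value at least $1/(24\mu)$ on
$1/z$. As the space has finite dimension, its dual unit ball is the convex hull
of the unimodular multiples of point evaluations. There are thus finitely many
values $z_l$ of $z$ on the circle and nonzero $\rho_l\in\mathbb C$ such that
\[
\sum_l|\rho_l|=1,\qquad\sum_l\rho_lz_l^j=0\quad(0\le j<K),\qquad
\sum_l\frac{\rho_l}{z_l}\ge\frac1{24\mu}.
\]
We identify complex vectors indexed by $l$ with real vectors of twice the
length, and set
\[
A={\rm diag}(|z_l|),\qquad D=\cos\theta\;{\rm diag}\Big(\frac{z_l}{|z_l|}\Big),
\qquad a_l=\sqrt{|\rho_l|},\qquad
b_l=\frac{\rho_l}{\sqrt{|\rho_l|}}\,\frac{|z_l|}{z_l}.
\]
Then $a^T(DA)^jDb=(\cos\theta)^{j+1}\,{\rm Re}\sum_l\rho_lz_l^j$ and
$a^TA^{-1}b={\rm Re}\sum_l\rho_l/z_l$. Finally,
$|e^{{\rm i}\phi}\cos\theta-1|^2\le1-\cos^2\theta=\tau^2$ whenever
$|\phi|\le\theta$, which bounds $\|D-I\|$.
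\end{pf}

\noindent{\bf The chain.}
Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and
to $1$ on $[1/48,\infty)$. Fix also a smooth function $\varphi\ge0$ whose
derivative has compact support, takes values in $[0,1]$ and equals $1$ on
$[-26,26]$. With $N=\lfloor\mu^{-3}\rfloor$, define, for
$X=(X_1,\ldots,X_N)\in(\R^d)^N$,
\[
F(X)=\sum_{s=1}^N\Big[\half X_s^TAX_s
-\mu\,\sigma(a^TX_{s-1})\,\varphi(b^TX_s)\Big],
\]
with the convention $\sigma(a^TX_0)=1$. The nonquadratic part is $\mu$ times a
sum of fixed functions, with bounded derivatives, of the pairs
$(a^TX_{s-1},b^TX_s)$. The linear map from $X$ to these pairs has norm at most
$\sqrt2$. Hence, for an absolute constant $C$, we have $\|\nabla^2F\|\le C$,
the Hessian of $F$ is $C\mu$-Lipschitz, and $F(0)-\inf F\le C\mu N$. The $s$-th
block of the gradient is
\begin{equation}\label{gradF}
\nabla_sF(X)=AX_s-\mu(p_sb+p'_sa),
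\end{equation}
where $p_s=\sigma(a^TX_{s-1})\varphi'(b^TX_s)\in[0,1]$,
$p'_s=\sigma'(a^TX_s)\varphi(b^TX_{s+1})\ge0$ for $s<N$, and $p'_N=0$. We claim
that
\begin{equation}\label{large}
a^TX_N=0\quad\mbox{implies}\quad\|\nabla F(X)\|\ge\mu/48 .
\end{equation}
Let $s$ be the first index with $a^TX_s<1/48$, so that
$p_s=\varphi'(b^TX_s)$. If $\|\nabla_sF(X)\|<\mu/48$, then
$X_s=\mu A^{-1}(p_sb+p'_sa)+r$ with $\|r\|<1/48$. By the Cauchy--Schwarz
inequality,
$\mu a^TA^{-1}a\ge(\mu a^TA^{-1}b)^2/(\mu b^TA^{-1}b)\ge1/576$. Therefore
\[
\frac{p_s}{24}+\frac{p'_s}{576}\le a^TX_s+\|r\|<\frac1{24}.
\]
It follows that $p_s<1$ and $p'_s<24$, and thus that $\|X_s\|\le26$. But then
$p_s=1$, a contradiction which proves \eqref{large}.

\medskip\noindent{\bf Propagation of information.}
Let $\widehat G(X)$ be obtained by multiplying each block of $\nabla F(X)$ by
$D$. Let ${\cal K}_j$ be the span of $Db,\ldots,(DA)^{j-1}Db$. For
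$t=(s-1)K+j$ with $1\le s\le N$ and $1\le j\le K$, define
\[
\calS_t=\{X\mid X_s\in{\cal K}_j,\ X_{s+1}=\cdots=X_N=0\}.
\]
Let also $\calS_0=\{0\}$ and $\calS_{NK+1}=(\R^d)^N$. These subspaces are
nested. If $X\in\calS_t$ with $1\le t\le NK$, Lemma~\ref{block} gives
$a^TX_s=\cdots=a^TX_N=0$. Since $\sigma(0)=\sigma'(0)=0$, \eqref{gradF} shows
that the $s$-th block of $\widehat G(X)$ lies in ${\cal K}_{j+1}$ and that the
following blocks vanish. Similarly, $\widehat G(0)\in\calS_1$. Thus
$\widehat G(\calS_t)\subseteq\calS_{t+1}$ and $a^TX_N=0$ on $\calS_t$ for
$0\le t\le NK$.

\medskip\noindent{\bf The resisting oracle.}
Let $n=dN+NK+1$ and, for a linear isometry $U$ from $(\R^d)^N$ into $\R^n$, set
\[
f(x)=\mu^2F(U^Tx/\mu),\qquad\hg(x)=\mu\,U\widehat G(U^Tx/\mu).
\]
Then AS.1--AS.3 hold with $L=M=\Gamma_0=C$, because $\mu^3N\le1$, and AS.5
holds because $\|D-I\|\le\tau$. We construct $U$ as the algorithm produces its
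points $x^{(0)},\ldots,x^{(NK)}$ (queries or final output). When $x^{(t)}$ is
produced, $U$ is already defined on $\calS_t$. We extend it isometrically to
$\calS_{t+1}$, sending the orthogonal complement of $\calS_t$ in $\calS_{t+1}$
to directions orthogonal to $x^{(0)},\ldots,x^{(t)}$. The dimension $n$ is
large enough for this. If the algorithm stops early, we complete $U$ by
repeating its last point. Later extensions then keep $U^Tx^{(t)}$ unchanged
and in $\calS_t$, so the answers $f(x^{(t)})$ and $\hg(x^{(t)})$ depend only on
the part of $U$ already defined. By \eqref{large},
$\|g(x^{(t)})\|\ge\mu^2/48$ for all $t\le NK$.

Finally, let $K$ be the largest integer such that $K^{-2\alpha}>48\epsilon$,
which is at least $2$ for small $\epsilon$. Since
$K^{-\alpha}\le\mu\le2K^{-\alpha}$, we have $\mu^2/48>\epsilon$, and the
algorithm needs at least
\[
NK\ge\frac{K^{3\alpha+1}}{16}\ge c\,\epsilon^{-\frac32-\frac1{2\alpha}}
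=c\,\epsilon^{-e(\tau)}
\]
evaluations. \hfill$\Box$

\end{document}
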